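# Traps and undecidability in a smoothing Newton algorithm with S-shaped smoothing functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask from which starting points Yilmaz's smoothing Newton algorithm solves the absolute value equation $Ax+B|x|=c$ when $\rho=\sigma_{\max}(B)/\sigma_{\min}(A)<1$. Each of its three smoothing functions has a maximal slope $L>1$, and $1/L$ is a sharp threshold for $\rho$. Below the threshold the algorithm converges globally and quadratically. Arbitrarily little above it, the algorithm fails on open sets of data under every monotone line search, and it need not converge even locally at a degenerate solution. Our main result concerns the piecewise polynomial smoothing function, for which $1/L=1/\sqrt2$. Arbitrarily little above this value there is a single uniquely solvable equation for which it is undecidable whether the algorithm converges from a given point. We assume exact arithmetic and a line search that tries the unit step first.

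*Keywords:* Absolute value equation, smoothing function, Newton-type algorithm, undecidability.
*AMS Subject Classification 2010:* 65H10, 65K10, 90C33, 03D35.

## 1 Introduction

We study the absolute value equation (AVE)

$$H(x):=Ax+B|x|-c=0, \tag{1}$$

where $A,B\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$. This form is due to Rohn [14], and a survey is given in [9]. For nonsingular $A$ we put $\rho=\sigma_{\max}(B)/\sigma_{\min}(A)$. We recall the following result.

**Theorem 1** ([10, 15])**.** *If $\rho<1$, then* (1) *has a unique solution $x^*$ for every $c$.*

Smoothing Newton algorithms replace $|t|$ by a smooth function with a parameter $\tau>0$ and drive $\tau$ to zero during the iteration. Their global and quadratic convergence is proved in [6, 7, 10, 15] for smoothing functions with slopes in $[-1,1]$. This bound on the slopes is what makes the Newton matrices nonsingular when $\rho<1$.

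Yilmaz [17] proposed three smoothing functions obtained by multiplying $t$ by an S-shaped function, together with a smoothing Newton algorithm (SNA). These functions are exact at the kink and asymptotically exact away from it. As a consequence, their slopes exceed one somewhere. For the second function a similar effect is known in reinforcement learning, where the Boltzmann softmax operator can have several fixed points [1]. The analysis in [17] does not account for the larger slopes, and Theorems 4, 6 and 8 of that paper do not hold as stated. We therefore ask: *when $\rho<1$, from which starting points does SNA converge, and can these points be recognized?*

Several kinds of failure of Newton's method are known. With a line search it can converge to a point where the Jacobian is singular [5, 13]. The generalized Newton method of [11] and its analogue for complementarity problems can cycle [2, 8]. These two methods have finitely many states, so their convergence is decidable. For Newton's method on some complex polynomials, the set of good starting points is undecidable by machines over the reals [4]. That result comes from the geometry of Julia sets and does not involve the halting problem. Turing undecidability is known for saturated linear systems and recurrent networks [3, 16], and our Lemma 4 adapts this idea.

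We prove the following, where $L>1$ is the maximal slope of the smoothing function.

- If $\rho<1/L$, SNA converges quadratically from every starting point (Theorem 2). The proof is the standard one.
- For each of the three functions and each bound on $\rho$ larger than $1/L$, SNA fails on an open set of data (Theorem 3). It can also stall from points arbitrarily close to a degenerate solution (Theorem 4).
- For the third function and each bound on $\rho$ larger than $1/\sqrt2$, SNA can simulate any counter machine. It converges quadratically if the machine runs forever and stalls if the machine halts (Theorem 5). Its convergence is therefore undecidable.

To our knowledge, Theorem 5 is the first reduction of the halting problem to the convergence of a line search Newton method on a uniquely solvable AVE.

**Definition 1.** SNA *stalls* if all Newton matrices along the run are nonsingular and the iterates converge to a point $(x^\infty,\tau_\infty)$ with $\tau_\infty>0$ and $x^\infty\neq x^*$.

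**Notation:** $\|\cdot\|$ is the Euclidean or the spectral norm, and $\mathbf 1$ is the vector of ones. Scalar functions and products of vectors act componentwise. We write $a\asymp b$ if $a/b$ lies between two positive constants.

Section 2 contains the results and their proofs, Section 3 gives explicit examples, and Section 4 concludes.

## 2 Main Results

### 2.1 Smoothing Techniques

The smoothing functions of [17] are $\tilde\varphi_i(t,\tau)=\tau g_i(t/\tau)$, where

$$g_1(y)=\frac{y^2}{\sqrt{1+y^2}},\qquad g_2(y)=y\tanh y,\qquad g_3(y)=\begin{cases}\frac32y^2-\frac12y^4,&|y|\le1,\\ |y|,&|y|>1.\end{cases}$$

We omit the index $i$ when it plays no role, and we put $h(y)=g(y)-yg'(y)$. Then

$$\partial_t\tilde\varphi(t,\tau)=g'(t/\tau),\qquad \partial_\tau\tilde\varphi(t,\tau)=h(t/\tau).$$

**Proposition 1.** *Each $g_i$ is even and continuously differentiable, and it has the following properties.*

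(i) *$g(0)=g'(0)=0$ and $0<g(y)\le|y|$ for $y\ne0$. The functions $|y|-g(y)$ and $h(y)$ are bounded, and $g'(y)=\operatorname{sign}y+O(y^{-2})$ as $|y|\to\infty$.*

(ii) *The maximum $L$ of $|g'|$ is attained on $[0,\infty)$ only at the point $z_0$ in Table 1. The function $g$ is analytic near $[-z_0,z_0]$, with $g''>0$ on $[0,z_0)$, $g''(z_0)=0$ and $g'''(z_0)<0$.*

(iii) *$h(y)<0$ and $g(y)<y$ for $0<y\le z_0$.*

**Table 1:** The thresholds.

| Function | $z_0$ | $L$ | $1/L$ |
|---|---|---|---|
| $\tilde\varphi_1$ | $\sqrt2$ | $4\sqrt6/9$ | $\approx0.9186$ |
| $\tilde\varphi_2$ | positive root of $y\tanh y=1$ | $z_0\approx1.1997$ | $\approx0.8336$ |
| $\tilde\varphi_3$ | $1/\sqrt2$ | $\sqrt2$ | $\approx0.7071$ |

*Proof.* The statements follow from the definitions and from the formulas

$$g_1''=\frac{2-y^2}{(1+y^2)^{5/2}},\qquad g_2''=\frac{2(1-y\tanh y)}{\cosh^2y},\qquad g_3''=3-6y^2,$$

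$$h_1=-\frac{y^2}{(1+y^2)^{3/2}},\qquad h_2=-\frac{y^2}{\cosh^2y},\qquad h_3=-\frac32y^2(1-y^2).$$

The formulas for $i=3$ hold for $|y|<1$. For $|y|\ge1$ we have $g_3'=\operatorname{sign}y$ and $h_3=0$. □

For $\omega=(x,\tau)$ with $\tau>0$, the smoothed system is

$$\tilde H(\omega)=\begin{bmatrix}Ax+B\tilde\Phi(x,\tau)-c\\ \tau\end{bmatrix},\qquad \tilde\Phi(x,\tau)=\tau g(x/\tau).$$

The map $\tilde\Phi$ extends continuously to $\tau=0$ by $\tilde\Phi(x,0)=|x|$.

### 2.2 Algorithm

**Smoothing Newton Algorithm (SNA)**

**Step 0** Choose $\sigma,\beta,\delta\in(0,1)$ and $\omega^0=(x^0,\tau_0)$ with $\tau_0>0$. Put $e^0=(0,1)\in\mathbb R^n\times\mathbb R$ and $k=0$.

**Step 1** Put $\beta_k=\min\{\beta,\tau_k\}$ and solve

$$\tilde H(\omega^k)+\tilde H'(\omega^k)d^k=\beta_k\tau_ke^0. \tag{2}$$

**Step 2** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that

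$$\|\tilde H(\omega^k+\alpha d^k)\|\le[1-\sigma(1-\beta_k)\alpha]\,\|\tilde H(\omega^k)\|. \tag{3}$$

**Step 3** Put $\omega^{k+1}=\omega^k+\alpha_kd^k$, increase $k$ by one and return to Step 1.

**Remark 1.** This is the algorithm of [17], with three clarifications.

1. The formula for $\beta_k$ is stated there for $k=0$, and the convergence proof uses it for all $k$.
2. The trial steps are printed there as $\delta,\delta^2,\dots$. We include the unit step, which quadratic convergence requires.
3. The hybrid test of [17] also accepts $\alpha$ when the squared norm at the trial point is at most $\|\tilde H\|^2+2\sigma\alpha\tilde H^T\tilde H'd^k$. By (2), this quantity is at most $[1-2\sigma(1-\beta_k)\alpha]\|\tilde H\|^2$. The second test therefore implies (3) and can be omitted.

We call any choice of steps $\alpha_k\in(0,1]$ with $\|\tilde H(\omega^{k+1})\|\le\|\tilde H(\omega^k)\|$ a *monotone line search*.

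Put $y=x/\tau$, $\Lambda=\operatorname{diag}g'(y)$ and $x^+=x+d_x$. Since $\tilde\Phi=\Lambda x+\tau h(y)$, equation (2) is equivalent to

$$\tau+d_\tau=\beta_k\tau,\qquad (A+B\Lambda)x^++\beta_k\tau Bh(y)=c. \tag{4}$$

In particular, $\tau_{k+1}=[1-(1-\beta_k)\alpha_k]\tau_k\in(0,\tau_k)$. Equation (2) and the inequality $\tau\le\|\tilde H(\omega)\|$ also give

$$\|\tilde H(\omega+\alpha d)\|\le[1-(1-\beta_k)\alpha]\,\|\tilde H(\omega)\|+o(\alpha). \tag{5}$$

Hence Step 2 terminates whenever (2) is solvable.

**Theorem 2.** *If $\rho<1/L$, then SNA is well defined and converges quadratically to $(x^*,0)$ from every starting point.*

*Proof.* The smallest singular value of $A+B\Lambda$ is at least $\sigma_{\min}(A)-L\sigma_{\max}(B)>0$, and $h$ is bounded. So the inverses of the Newton matrices are uniformly bounded. Since $\|\tilde H(\omega^k)\|$ decreases, the directions $d^k$ are bounded.

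Suppose that $\sum\alpha_k<\infty$. Then $\omega^k$ converges and $\tau_k$ has a positive limit. The remainder in (5) is uniform near the limit point, so the steps $\alpha_k$ are bounded away from zero. This is a contradiction.

Thus $\sum\alpha_k=\infty$, and (3) gives $\tilde H(\omega^k)\to0$. It follows that $\tau_k\to0$ and $H(x^k)\to0$. Since $\|H(x)\|\ge(1-\rho)\sigma_{\min}(A)\|x-x^*\|$, we obtain $x^k\to x^*$.

For large $k$ we have $\beta_k=\tau_k$. By (4) and Proposition 1 (i),

$$(A+B\Lambda)(x^+-x^*)=B\bigl(|x^*|-\Lambda x^*-\tau_k^2h(y)\bigr)=O(\tau_k^2).$$

Therefore $\omega^k+d^k-(x^*,0)=O(\tau_k^2)$ and $\|\tilde H(\omega^k+d^k)\|=O(\tau_k^2)$. The unit step satisfies (3) for large $k$, and the convergence is quadratic. □

### 2.3 Traps

From now on we fix a bound $\bar\rho\in(1/L,1)$. The first result shows that failure above the threshold survives perturbations of all the data.

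**Theorem 3.** *Let $i\in\{1,2,3\}$, $n=2$ and $\tau_0>0$. There is a nonempty open set of data $(A,B,c,x^0)$ with $\rho<\bar\rho$ for which the following holds. Under any monotone line search, and as long as* (2) *is solvable, the iterates satisfy $\tau_k\ge\tau_0/2$ and stay a positive distance away from $x^*$.*

*Proof.* Choose $m\in(1/L,\bar\rho)$ and $\varepsilon>0$ such that

$$M=\begin{pmatrix}m&0\\ \varepsilon&\varepsilon\end{pmatrix}$$

has norm less than $\bar\rho$. Let $z_1\in(0,z_0)$ satisfy $g'(z_1)=1/m$. Put

$$\bar x=(\tau_0z_1,0),\qquad\bar\omega=(\bar x,\tau_0),\qquad\bar c=\bar x-M\tilde\Phi(\bar\omega),\qquad G(\omega)=x-M\tilde\Phi(\omega)-\bar c.$$

Let $Z$ be the set of zeros of $G$ with $0\le\tau\le\tau_0$. It has two properties.

(a) *The point $\bar\omega$ is isolated in $Z$.* The function $z-mg(z)$ has a strict local maximum at $z_1$, and $h(z_1)<0$. Near $\bar\omega$ and for $\tau\le\tau_0$, we therefore have $G_1(x_1,\tau)\le G_1(x_1,\tau_0)\le0$. Equality holds throughout only if $\tau=\tau_0$ and $x_1=\bar x_1$. In that case $G_2=x_2-\varepsilon\tilde\varphi(x_2,\tau_0)$, which vanishes only at $x_2=0$.

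(b) *If $\omega\in Z$ and $G'(\bar\omega)(\omega-\bar\omega)=0$, then $\omega=\bar\omega$.* The first row of the linear equation gives $\tau=\tau_0$. The Taylor remainder of $G$ between $\bar\omega$ and $\omega$ is zero, and $M$ is invertible. So the Taylor remainder of $\tilde\Phi$ is zero as well. Its second component is $\tilde\varphi(x_2,\tau_0)$, whence $x_2=0$. The second row of the linear equation now gives $x_1=\bar x_1$.

By Proposition 1 (iii), $\bar x$ differs from the solution $\hat x$ of $x-M|x|=\bar c$. Choose $r<\frac12\min\{\tau_0,\|\bar x-\hat x\|\}$ so that the closed ball $\mathcal B$ of radius $r$ about $\bar\omega$ contains no other point of $Z$.

We claim that some $\eta>0$ has the following property. Let $(\hat A,\hat B,\hat c)$ be within $\eta$ of $(I,-M,\bar c)$, and put $\hat G=\hat Ax+\hat B\tilde\Phi-\hat c$. If $\omega\in\mathcal B$, $0<\tau'\le\tau\le\tau_0$, and the vectors

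$$\hat G(\omega),\qquad\hat G(\omega'),\qquad\hat G(\omega)+\hat G'(\omega)(\omega'-\omega) \tag{6}$$

have norm at most $\eta$, then $\omega'\in\mathcal B$.

Otherwise, take counterexamples with $\eta\to0$. The points $\omega$ tend to $\bar\omega$ by the choice of $r$. The points $\omega'$ are bounded, because $\|M\|<1$ and $g(y)\le|y|$. Any of their accumulation points contradicts (b). This proves the claim.

Put $K=2\tau_0/\eta$ and take $(A,B,c,x^0)$ close to $(KI,-KM,K\bar c,\bar x)$. Then $\omega^0\in\mathcal B$ and $\|\tilde H(\omega^0)\|\le2\tau_0$. Apply the claim to $(A,B,c)/K$. By monotonicity, $\|\hat G(\omega^k)\|\le\eta$ for all $k$. By (2), the third vector in (6) for two consecutive iterates is $(1-\alpha_k)\hat G(\omega^k)$. Hence all iterates remain in $\mathcal B$. Since $x^*$ is close to $\hat x$, the theorem follows. □

For the remaining results we use equations of the form

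$$x-M|x|=0,\qquad\|M\|<1. \tag{7}$$

Here $\rho=\|M\|$ and $x^*=0$. Define

$$F(y)=y-Mg(y),\qquad E(y)=\sqrt{1+\|F(y)\|^2},\qquad N(y)=y-F'(y)^{-1}F(y).$$

When $F'(y)$ is nonsingular, $y^+=N(y)$ is the unique solution of

$$y^+=Mo,\qquad o=h(y)+g'(y)\,y^+. \tag{8}$$

We call $o$ the vector of *outputs* at $y$.

**Lemma 1.** *Apply SNA to* (7) *at $\omega^k=\tau(y,1)$. Then $\|\tilde H(\omega^k)\|=\tau E(y)$. If $F'(y)$ is nonsingular, then*

$$\omega^k+\alpha d^k=\mu\tau\,\bigl(y+t(N(y)-y),\,1\bigr),\qquad\mu=1-(1-\beta_k)\alpha,\qquad t=\alpha\beta_k/\mu.$$

*In particular, a unit step maps $y$ to $N(y)$ and $\tau$ to $\beta_k\tau$.*

*Proof.* The first statement is the definition of $\tilde H$. Comparing (4) with (8) gives $\omega^k+d^k=\beta_k\tau(N(y),1)$. The trial point is a convex combination of this point and $\omega^k$. □

The next lemma builds a trap at the point of maximal slope. Write $y=(\xi,z,w)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, and let

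$$M=\begin{pmatrix}M_0&0&0\\ a_1^T&1/L&0\\ a_2^T&\varepsilon&\varepsilon\end{pmatrix},\qquad0<\varepsilon<1/L,\qquad\|M\|<1. \tag{9}$$

The $\xi$-part of (8) is a closed subsystem. We denote its outputs by $o_\xi$.

**Lemma 2.** *Let $i\in\{1,2,3\}$, and let $\bar y=(\bar\xi,z_0,0)$ satisfy the following conditions.*

(a) *The matrix $I-M_0\operatorname{diag}g'(\bar\xi)$ is nonsingular, and $a_1^To_\xi=0$ at $\bar\xi$.*

(b) *$\varepsilon F_w(\bar y)<-|F_z(\bar y)|$.*

*Then there is $\kappa>0$, depending only on $g$, $M$ and $\bar y$, with the following property. If an iterate $\tau_k(y^k,1)$ satisfies $z^k>z_0$ and $\|y^k-\bar y\|\le\kappa\beta_k$, then SNA stalls under any monotone line search.*

*Proof.* Throughout, $C$ denotes positive constants that depend only on $g$, $M$ and $\bar y$. Let $y$ lie in a small ball $\mathcal B$ about $\bar y$, and suppose that $u:=z-z_0>0$. By Proposition 1 (ii), $1-g'(z)/L\asymp u^2$. So $F'(y)$ is nonsingular.

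Put $\Delta=N(y)-y$. By (a), $\Delta_\xi$ is bounded. The last two rows of (8) give

$$\Bigl(1-\frac{g'(z)}L\Bigr)\Delta_z=\frac{g(z)}L-z+a_1^To_\xi,\qquad(1-\varepsilon g'(w))\Delta_w=\varepsilon g'(z)\Delta_z+O(1).$$

At $\bar y$, the right side of the first equation equals $h(z_0)/L<0$. Therefore, if $\mathcal B$ is small enough,

$$-\Delta_z\asymp u^{-2},\qquad|\Delta_w|\asymp u^{-2}. \tag{10}$$

*One step.* Let $\theta$ be the current value of $\beta_k$, and assume that $u\le\kappa_1\theta$ for a small constant $\kappa_1$. Let $\alpha$ be a monotone step, let $\mu$ and $t$ be as in Lemma 1, and put

$$y'=y+t\Delta,\qquad\lambda=z-z'=t|\Delta_z|>0.$$

Monotonicity means that

$$\mu E(y')\le E(y). \tag{11}$$

We first exclude long steps. Since $E(y')\ge(1-\|M\|)\|y'\|$, inequality (11) gives $\mu\lambda\le C$. But $\mu\lambda=\alpha\theta|\Delta_z|$, so

$$\alpha\le Cu^2/\theta\le C\kappa_1^2.$$

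For small $\kappa_1$ we conclude that $\mu\ge\frac34$, $t\le\frac43\alpha\le\frac13$ and $\lambda\le C$.

Next, write $R=g(y')-g(y)-t\,g'(y)\Delta$, so that

$$F(y')=(1-t)F(y)-MR.$$

We have $\|R_\xi\|\le Ct$. Since $g'\le L$ everywhere, (10) gives

$$R_z=\int_0^\lambda\bigl(g'(z)-g'(z-r)\bigr)\,dr\ge-(L-g'(z))\lambda\ge-Ct.$$

The quotient $(g(w+s)-g(w)-g'(w)s)/s^2$ extends continuously to a neighbourhood of the line $w=0$. It is positive on that line by Proposition 1. Moreover, $|t\Delta_w|\asymp\lambda\le C$. After shrinking $\mathcal B$, we therefore have

$$R_w\ge\lambda^2/C.$$

The last two components of $M^TF(y)$ are $F_z/L+\varepsilon F_w$ and $\varepsilon F_w$. By (b), both are negative and bounded away from zero on $\mathcal B$. Hence $-\langle F(y),MR\rangle\ge\lambda^2/C-Ct$, and so

$$E(y')^2\ge E(y)^2+\lambda^2/C-Ct.$$

On the other hand, (11) gives $E(y')^2\le E(y)^2+C\alpha$. It follows that $\lambda^2\le C\alpha$. Also $\alpha=\mu t/\theta\le C\lambda u^2/\theta$ by (10). Combining the last two inequalities yields $\lambda\le Cu^2/\theta\le C\kappa_1u$. For small $\kappa_1$ we have proved that

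$$0<\lambda\le u/2,\qquad\alpha\le C\lambda,\qquad\|y'-y\|\le C\lambda. \tag{12}$$

*All steps.* Start from $y^k$. As long as (12) applies, $u$ decreases and stays positive. The sum of the numbers $\lambda$ is therefore at most $\kappa\beta_k\le\kappa$. Thus the iterates stay within $C\kappa$ of $\bar y$, and the sum of the steps is at most $C\kappa$.

For small $\kappa$, this keeps $y$ in $\mathcal B$ and keeps $\tau\ge\tau_k/2$. Then $\theta\ge\beta_k/2$ and $u\le2\kappa\theta\le\kappa_1\theta$. By induction, (12) holds forever. The iterates converge, and the limit has $\tau_\infty\ge\tau_k/2$ and $z\ge z_0$. In particular, $x^\infty\ne0$. □

**Theorem 4.** *Let $i\in\{1,2,3\}$. There is an equation* (7) *with $n=3$ and $\|M\|<\bar\rho$, and a constant $C$, with the following property. For every $\tau_0>0$, SNA stalls under any monotone line search from a nonempty open set of points with $\|x^0\|\le C\tau_0$.*

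*Proof.* In (9) take $M_0=0$, $a_1=0$ and $a_2=\varepsilon$, where $1/L+2\varepsilon<\bar\rho$. Then $\|M\|<\bar\rho$ and $\varepsilon<1/L$. Let $\bar y=(P,z_0,0)$. Condition (a) of Lemma 2 holds. Condition (b) holds for large $P$, because $F_w(\bar y)=-\varepsilon(g(P)+g(z_0))$ and $F_z(\bar y)$ does not depend on $P$. Now apply Lemma 2 with $k=0$. □

### 2.4 Undecidability

In this subsection $i=3$, $L=\sqrt2$ and $z_0=1/\sqrt2$. We write $\psi=g_3'$, so that

$$\psi(t)=3t-2t^3\quad(|t|\le1),\qquad\psi(t)=\operatorname{sign}t\quad(|t|\ge1).$$

A *counter machine* has finitely many counters $n_j\in\mathbb N=\{0,1,\dots\}$ and finitely many instructions. An instruction increases a counter, decreases a counter, branches according to whether a counter is zero, or halts. We use the following classical fact.

**Lemma 3** ([12])**.** *For every recursively enumerable set $S\subset\mathbb N$ there is a counter machine that, started with $j$ in its first counter and zero in the others, halts if and only if $j\in S$.*

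We may assume that a counter is decreased only when it is positive. We may also assume that there is one halting instruction, that it is reached only with all counters equal to zero, and that it repeats forever.

We encode a configuration by the vector

$$\zeta=\bigl(1,(b_s)_s,(q_j)_j,u\bigr).$$

Here $b_s\in\{0,1\}$ indicates the current instruction, $q_j=2^{-n_j}$, and $u\in[0,1]$ is an auxiliary register. The bit of the halting instruction is denoted by $b_*$. The successor $\zeta^+$ encodes the next configuration and has $u^3$ in the auxiliary register.

**Lemma 4.** *There are rational matrices $U,V$ and rational vectors $\ell,\ell'$ such that, for the encoding $\zeta$ of every reachable configuration,*

$$U\psi(V\zeta)=\zeta^+,\qquad\ell^T\psi(V\zeta)=b_*,\qquad\ell'^T\psi(V\zeta)=b_*u.$$

*Proof.* We must write each required quantity as a rational combination of values of $\psi$ at rational linear forms in $\zeta$. The function $\iota(t)=\frac19(8\psi(t/2)-\psi(t))$ equals $t$ for $|t|\le1$ and equals $7/9$ for $t\ge2$. For $b\in\{0,1\}$ and $q,u\in[0,1]$ we therefore have

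$$1=\psi(1),\qquad b=\iota(b),\qquad bq=\iota(q+3-3b)-\iota(3-3b),\qquad u^3=\tfrac23\bigl(2\psi(u/2)-\psi(u)\bigr).$$

The new value of $q_j$ is a combination of the products $b_sq_j$, with coefficients in $\{\frac12,1,2\}$.

Since either $q_j=1$ or $q_j\le\frac12$, the number

$$\tfrac12\bigl(1+\psi(4q_j+4b_s-7)\bigr)$$

equals $1$ if $b_s=1$ and $n_j=0$, and equals $0$ otherwise. The new instruction bits are integer combinations of these numbers and the old bits. □

**Theorem 5.** *Let $i=3$ and $1/\sqrt2<\bar\rho<1$, and let $S\subset\mathbb N$ be recursively enumerable. There are a matrix $M$ with $\|M\|<\bar\rho$ and vectors $y_{\rm I},y_{\rm II},y_{\rm III}$, all with entries in $\mathbb Q(\sqrt2)$, that have the following property. For all $\sigma,\beta,\delta\in(0,1)$ there is $\bar\tau>0$ such that, for all $\tau_0\in(0,\bar\tau]$ and $j\in\mathbb N$, SNA applied to* (7) *from*

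$$x^0=\tau_0\bigl(y_{\rm I}+2^{-j}y_{\rm II}+\tau_0^3\,y_{\rm III}\bigr) \tag{13}$$

*behaves as follows.*

(i) *If $j\notin S$, it takes only unit steps and converges quadratically to the solution.*

(ii) *If $j\in S$, it stalls. It also stalls from every point in some neighbourhood of $x^0$.*

The idea of the proof is as follows. By (8), a coordinate that holds a value $\eta$ and is sent to a large value $T$ has output $h(\eta)+T\psi(\eta)$. So $\psi(\eta)$ can be read through entries of $M$ of order $1/T$. Two further coordinates, which use the slope $L$, form a clock that supplies the large values. When the machine halts, it sends the iterate into the trap of Lemma 2. That trap shrinks with $\tau_k$, and the register $u$ shrinks faster.

*Proof.* Take a machine for $S$ and the data of Lemma 4, and put $W=VU$. Then $W\psi(V\zeta)=V\zeta^+$.

*Step 1: the matrix.* The coordinates of $y$ are, in this order:

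- two clock coordinates $v_0,v_1$;
- four blocks $Y_{\pi,l}$, for $\pi\in\{0,1\}$ and $l\in\{1,2\}$, each of the size of $V\zeta$;
- three scalars $p,z,w$.

The construction has rational parameters $\varepsilon>0$ and $P,T,Q\ge1$. Put $\Theta=h(z_0)+LQ$ and $\pi'=1-\pi$. For a vector $o$ indexed like $y$, define the linear forms

$$\chi_\pi=\frac{\Theta\,o(v_\pi)-z_0\,o(v_{\pi'})}{\Theta^2-z_0^2},\qquad f_\pi=\frac{o(Y_{\pi,2})-o(Y_{\pi,1})}T.$$

We define $M$ by listing the components of $Mo$:

$$\begin{aligned}
(Mo)(v_\pi)&=Q\chi_\pi+z_0\chi_{\pi'},\\
(Mo)(Y_{\pi,l})&=lT\chi_\pi\mathbf 1+Wf_{\pi'},\\
(Mo)(p)&=P\,\ell^Tf_0,\\
(Mo)(z)&=(z_0\ell+\ell')^Tf_0+o(z)/L,\\
(Mo)(w)&=\varepsilon\bigl(o(p)+o(z)+o(w)\bigr).
\end{aligned} \tag{14}$$

This matrix has entries in $\mathbb Q(\sqrt2)$. It has the form (9), with $\xi=(v,Y,p)$.

Choose $\varepsilon$ with $1/L+2\varepsilon<\bar\rho$. Then choose $P$ with

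$$\varepsilon^2P>\bigl|z_0-g(z_0)/L-(z_0\ell+\ell')^T\mathbf 1\bigr|. \tag{15}$$

If we let first $Q\to\infty$ and then $T\to\infty$, the matrix $M$ tends to a block diagonal matrix. Its blocks are $I/L$ on the clock, zero on $Y$, and a block of norm at most $1/L+\sqrt3\,\varepsilon$ on $(p,z,w)$. We can therefore choose $T$, and then any sufficiently large $Q$, so that $\|M\|<\bar\rho$ and the diagonal block of $M$ on $Y$ has norm less than $1/L$.

*Step 2: the Newton matrices.* We say that $y$ *holds $\eta$ in phase $\pi$* if

$$v_\pi=z_0,\qquad v_{\pi'}=Q,\qquad Y_{\pi,1}=Y_{\pi,2}=\eta,\qquad Y_{\pi',l}=lT\mathbf 1\quad(l=1,2).$$

The matrix $F'(y)$ is block lower triangular with respect to $v,Y,p,z,w$. Its diagonal blocks on $Y$, $p$ and $w$ are always nonsingular. Its entry on $z$ is $1-\psi(z)/L$.

The clock block of $M$ is symmetric. Its diagonal entry $m$ and off-diagonal entry $m'$ are

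$$m=\frac{Q\Theta-z_0^2}{\Theta^2-z_0^2},\qquad m'=\frac{z_0(\Theta-Q)}{\Theta^2-z_0^2}=O(\Theta^{-1}),$$

and they satisfy

$$1-Lm=\frac{\Theta h(z_0)+(L-1)z_0^2}{\Theta^2-z_0^2}.$$

In either phase, the clock block of $F'(y)$ therefore has determinant

$$(1-Lm)(1-m)-Lm'^2=\Bigl(1-\frac1L\Bigr)\frac{h(z_0)}\Theta+O(\Theta^{-2}).$$

We fix $Q$ so large that this is nonzero. Then the $\xi$-block of $F'(y)$ is nonsingular whenever $y$ holds a vector.

*Step 3: one Newton step.* Let $y$ hold $\eta$ in phase $\pi$. We claim that the $(v,Y)$-part of (8) is solved by the vector that holds $W\psi(\eta)$ in phase $\pi'$.

Recall that $h=0$ and $\psi=1$ on $[1,\infty)$. For the proposed $y^+$, the outputs are therefore

$$o(v_\pi)=\Theta,\qquad o(v_{\pi'})=z_0,\qquad o(Y_{\pi,l})=h(\eta)+lT\psi(\eta),\qquad o(Y_{\pi',l})=W\psi(\eta).$$

Consequently,

$$\chi_\pi=1,\qquad\chi_{\pi'}=0,\qquad f_\pi=\psi(\eta),\qquad f_{\pi'}=0. \tag{16}$$

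Substituting (16) into the first two lines of (14) returns the proposed $y^+$. This proves the claim, and the solution is unique by Step 2.

Suppose in addition that $\eta=V\zeta$ and $p=z=w=0$. Then $F'(y)$ is nonsingular. The outputs of $p,z,w$ vanish because $h(0)=\psi(0)=0$. By Lemma 4 and (16),

$$(p^+,z^+,w^+)=\begin{cases}b_*\,(P,\ z_0+u,\ 0),&\pi=0,\\ (0,0,0),&\pi=1.\end{cases} \tag{17}$$

*Step 4: the run.* Let $\zeta^0$ encode the initial configuration with input $j$ and $u_0=\tau_0^3$, and let $\zeta^k$ be its successors. Let $y^0$ hold $V\zeta^0$ in phase $0$, with $p=z=w=0$. Then $x^0=\tau_0y^0$ has the form (13).

By Step 3, the Newton iterates $y^k=N^k(y^0)$ hold $V\zeta^k$ in phase $k\bmod2$. They have $p=z=w=0$ up to and including the first even index $k_*$ at which $b_*=1$. If $j\notin S$, there is no such index and we put $k_*=\infty$.

All entries of $\zeta^k$ lie in $[0,1]$. Hence the vectors $y^k$ with $k\le k_*+1$ lie in a bounded set that does not depend on $j$ or on $\tau_0\le1$. Let $\bar E$ bound $E$ on this set, and require

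$$\bar\tau\le\beta,\qquad\bar\tau\bar E<1-\sigma.$$

Then $\beta_k=\tau_k$. Since $E\ge1$, Lemma 1 shows that the unit step satisfies (3) strictly for all $k\le k_*$. Thus

$$\omega^k=\tau_k(y^k,1),\qquad\tau_k=\tau_0^{2^k}\qquad(k\le k_*+1).$$

If $j\notin S$, this holds for all $k$. Then $\|\omega^k\|\asymp\tau_k$, which proves (i).

*Step 5: halting.* Let $j\in S$. Let $\bar\zeta$ encode the halting configuration with $u=0$. Let $\bar y$ hold $V\bar\zeta$ in phase $1$, with $(p,z,w)=(P,z_0,0)$. This point does not depend on $j$ or $\tau_0$. We check that it satisfies the conditions of Lemma 2.

For (a), the $\xi$-block is nonsingular by Step 2. In phase $1$ we have $f_0=0$ by (16), so $a_1^To_\xi=0$.

For (b), we use $g(2T)-g(T)=T$ and $g(P)=P$ to obtain

$$F_z(\bar y)=z_0-g(z_0)/L-(z_0\ell+\ell')^T\mathbf 1,\qquad F_w(\bar y)=-\varepsilon(P+g(z_0)).$$

So (b) follows from (15). Let $\kappa$ be the constant of Lemma 2.

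Put $k=k_*$. By (17), $z^{k+1}=z_0+u_k>z_0$. The vector $\zeta^{k+1}$ differs from $\bar\zeta$ only in its last entry, which is $u_k^3$. Hence $\|y^{k+1}-\bar y\|\le C_1u_k$, where $C_1$ depends only on $V$. Moreover,

$$u_k=\tau_0^{3^{k+1}}\le\tau_0\cdot\tau_0^{2^{k+1}}=\tau_0\,\beta_{k+1}.$$

We finally require $C_1\bar\tau<\kappa$. Then Lemma 2 applies to $\omega^{k+1}$, and SNA stalls.

Only finitely many steps precede the trap. They depend continuously on $x^0$, and the inequalities needed to accept them and to apply Lemma 2 are strict. So SNA also stalls from all nearby points. This proves (ii). □

**Corollary 1.** *Let $i=3$ and $\bar\rho>1/\sqrt2$, and fix $\sigma,\beta,\delta$. There is a uniquely solvable AVE with entries in $\mathbb Q(\sqrt2)$ and $\rho<\bar\rho$ such that the following holds for every sufficiently small rational $\tau_0$. No algorithm decides, given $x^0\in\mathbb Q(\sqrt2)^n$, whether SNA converges to the solution from $(x^0,\tau_0)$.*

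*Proof.* We may assume $\bar\rho<1$. Apply Theorem 5 to a set $S$ that is recursively enumerable but not decidable. □

## 3 Numerical Examples

The following examples use $\tilde\varphi_3$. They are exact and can be checked by hand.

**Problem 1.** The equation $x-\frac45|x|=\frac{21}{100}$ has the unique solution $x^*=1.05$. For $\tau=1$, the function $x-\frac45g_3(x)$ takes the values $0,\frac9{40},\frac15$ at $x=0,\frac12,1$. So the smoothed equation has two further roots, one in $(0,\frac12)$ and one in $(\frac12,1)$. Its derivative vanishes at $x=\frac12$, although $\rho=\frac45<1$.

**Problem 2.** In (7) let

$$M=\frac1{114}\begin{pmatrix}97&2\\2&97\end{pmatrix},\qquad\|M\|=\frac{33}{38}.$$

At $y=(\frac12,\frac{29}8)$ the matrix $F'(y)$ is nonsingular. The outputs are $(\frac{17}4,\frac12)$, and $N(y)=(\frac{29}8,\frac12)$. By symmetry, $E$ has the same value at both points, so (3) accepts every unit step. Thus $x^k\to0$ quadratically while $x^k/\tau_k$ has period two. This is a rational version of the clock in Theorem 5.

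**Problem 3.** In (7) let

$$M=\begin{pmatrix}0&0&0\\0&1/\sqrt2&0\\1/8&1/8&1/8\end{pmatrix},\qquad\bar y=\bigl(20,\ 1/\sqrt2,\ 0\bigr).$$

Here $\|M\|<0.93$, $F_z(\bar y)=3/(8\sqrt2)<0.27$ and $\frac18F_w(\bar y)=-165/512<-0.32$. By Lemma 2, for every $\tau_0$, SNA stalls from all points sufficiently close to $\tau_0\bar y$ with $x_2^0>\tau_0/\sqrt2$.

## 4 Conclusions

For the three smoothing functions of [17], the correct condition on $\rho$ for global convergence is $\rho<1/L$, and the constant cannot be increased. Beyond it, no monotone line search repairs the algorithm. For $\tilde\varphi_3$, the set of good starting points can be undecidable even among points arbitrarily close to the solution.

The larger slopes are forced by accuracy. If an even $C^1$ function satisfies $g(0)=0$ and $g(y)-y\to0$ as $y\to\infty$, then $\int_0^\infty(g'-1)\,dy=0$, so $g'>1$ somewhere. The product form itself does no harm. The function $t\cdot t/(\tau+|t|)$ has slopes in $(-1,1)$ and satisfies Proposition 1 (i). The proof of Theorem 2 applies to it for every $\rho<1$.

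Theorem 5 is a statement about exact arithmetic. It uses a degenerate solution, the unit step, and the polynomial and linear pieces of $\tilde\varphi_3$. We have not proved undecidability for $\tilde\varphi_1$ or $\tilde\varphi_2$, and these cases remain open.
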